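\documentclass[11pt, parskip=half, DIV=10]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Kre}{K^{\mathrm{re}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\title{Euler Goes Walking: \\ When Node-Centric Walk Kernels Are Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The node-centric walk kernel interpolates between random walk and Weisfeiler-Leman graph kernels by means of a Gaussian parameter $\alpha$ and an exponent $\beta$. It is positive semidefinite for integer $\beta$, but fractional exponents are also allowed and used. We determine the valid parameters exactly. On graphs with discrete labels, a fractional exponent gives a kernel if and only if $\prod_{j\geq1}(1-e^{-2\alpha j})\geq 1/2$, that is, $\alpha\geq 0.4963\ldots$ This threshold depends neither on the exponent nor on the walk length, and it exists only because walk counts are integers. We derive it from a theorem on count vectors, for which we also find the leading correction in finite dimension. In contrast, no value of $\alpha$ makes a fractional exponent valid when continuous attributes are compared by a Gaussian. The same holds, already on unlabeled trees, for the variant that reaches Weisfeiler-Leman expressiveness.
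\end{abstract}

\section{Introduction}

Graph kernels make support vector machines and Gaussian processes applicable to molecules, proteins and networks~\cite{KJM}. These methods presuppose that every Gram matrix is positive semidefinite. Otherwise, training a support vector machine need not be a convex problem, and a Gaussian process with the given covariance does not exist. Natural constructions can violate this requirement. The optimal assignment kernel, for example, was shown to be indefinite by Vert~\cite{Vert}, and conditions that make it valid were found only later~\cite{KGW}.

Kriege~\cite{Kriege} connected two main families of graph kernels, those based on random walks~\cite{GFW,KTI} and those based on Weisfeiler-Leman refinement~\cite{WLK}. His \emph{node-centric walk kernel} represents two nodes by vectors $x$ and $y$ that count their walks by label sequence. Its essential factor is
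\begin{equation}\label{eq:f}
 f_{\alpha,\beta}(x,y)=e^{-\alpha\norm{x-y}^2}\ip{x}{y}^\beta .
\end{equation}
The choice $\alpha=0$, $\beta=1$ gives a random walk kernel. With an additional re-encoding step, $\alpha\to\infty$ and $\beta=0$ give the Weisfeiler-Leman subtree kernel. The definition admits all $\alpha,\beta\geq0$, and the experiments in~\cite{Kriege} include $\beta=1/2$. However, the usual closure properties cover only integer exponents. Later work on walk counts has studied which nodes and graphs they distinguish~\cite{FKVZ,Cerny}. We ask a question that, to our knowledge, has not been raised: for which parameters is the node-centric walk kernel a kernel?

The theory of entrywise matrix functions, surveyed in~\cite{Khare}, suggests that fractional exponents should never work. Up to a diagonal scaling, \eqref{eq:f} applies the function $e^{2\alpha t}t^\beta$ to an inner product. By the theorem of Schoenberg~\cite{Schoenberg} and its version for positive entries~\cite{Vasudeva}, only power series with nonnegative coefficients preserve positive semidefiniteness for matrices of all sizes. FitzGerald and Horn~\cite{FH} showed that a fractional power $\beta$ fails on $n\times n$ matrices as soon as $n>\beta+2$. By a result of Jain~\cite{Jain}, it fails even on the Gram matrix of the integer vectors $(1,1),\dots,(1,n)$. Recently, Damase and Pascoe~\cite{DP} obtained Schoenberg's conclusion for functions on $\mathbb{Z}$ that preserve positivity of partially defined matrices. More functions are admissible on binary vectors, where dot-product kernels can be analyzed through the Johnson scheme~\cite{KL}. None of these results determines when \eqref{eq:f} is valid on unbounded counts.

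\paragraph{Our contribution.}
We show that on count vectors a sufficiently narrow Gaussian repairs every fractional power, in all dimensions at once. The exact requirement is $\alpha\geq\alpha^*$, where $\alpha^*$ is defined through Euler's function by
\begin{equation}\label{eq:star}
 \prod_{j=1}^\infty\bigl(1-e^{-2\alpha^* j}\bigr)=\frac12,\qquad \alpha^*=0.4963\ldots
\end{equation}
(Theorem~\ref{thm:vectors}). For instance, $e^{\ip xy}\sqrt{\ip xy}$ is a kernel on $\bbN_0^d$ for every $d$, while $e^{0.99\ip xy}\sqrt{\ip xy}$ is not a kernel for large $d$. For $0<\beta<1$, the threshold in dimension $d$ lies below $\alpha^*$ by a term of order $(\ln d)/d$, whose constant we determine (Theorem~\ref{thm:dimension}).

We then transfer these results to graphs. For every walk length $\ell\geq1$, the node-centric walk kernel is valid on all graphs with discrete labels if and only if $\beta$ is an integer or $\alpha\geq\alpha^*$ (Theorem~\ref{thm:labels}). The two extensions proposed in~\cite{Kriege} destroy the integrality of the features, and we prove that the threshold disappears with it. Only integer exponents are valid for continuous attributes compared by the usual radial kernels (Theorem~\ref{thm:attributes}) and for the re-encoded kernel with $\ell\geq2$ (Theorem~\ref{thm:reencoded}).

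\section{Fundamentals}
We fix the notation, recall the two graph kernels of~\cite{Kriege}, and state a classical formula for fractional powers.

\subsection{Definitions and notation}
Graphs are finite and undirected. A node $u$ has a label or attribute $\sigma(u)$ and a set of neighbors $\N(u)$. We write $\mathcal{W}_i(u)$ for the set of walks with $i$ edges that start at $u$. The \emph{unfolding tree} $T[i,u]$ has a root labeled $\sigma(u)$ and, if $i>0$, one subtree $T[i-1,u']$ for each $u'\in\N(u)$. We identify isomorphic unfolding trees.

A symmetric function $k\colon\X\times\X\to\bbR$ is a \emph{kernel} if $\sum_{x,y}c(x)c(y)k(x,y)\geq0$ for all finitely supported $c\colon\X\to\bbR$. Kernels are closed under nonnegative linear combinations, products and pointwise limits. We write $D_k(x,y)=k(x,x)+k(y,y)-2k(x,y)$ for the squared distance in feature space. The Gaussian $e^{-\alpha D_k}$ is again a kernel for $\alpha\geq0$, see~\cite{BCR}. For symmetric matrices, $\bm A\succeq\bm B$ means that $\bm A-\bm B$ is positive semidefinite.

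Throughout, $\alpha,\beta\geq0$, $a=2\alpha$ and $0^0=1$. We call $\beta$ \emph{fractional} if it is not an integer. For a kernel $k$ with nonnegative values we put $\Psi[k]=e^{-\alpha D_k}k^\beta$. Equivalently,
\begin{equation}\label{eq:scaling}
 \Psi[k](x,y)=e^{-\alpha k(x,x)}\,e^{-\alpha k(y,y)}\,e^{a k(x,y)}k(x,y)^\beta ,
\end{equation}
so $\Psi[k]$ is a kernel if and only if $e^{ak}k^\beta$ is. For the dot product, $\Psi[k]$ is $f_{\alpha,\beta}$.

\subsection{Node-centric walk kernels}
Let $k_V(u,v)$ be a nonnegative kernel that depends only on $\sigma(u)$ and $\sigma(v)$. For \emph{discrete labels} we take $k_V=\delta$, where $\delta(u,v)=1$ if $\sigma(u)=\sigma(v)$ and $\delta(u,v)=0$ otherwise. In \emph{unlabeled} graphs all labels are equal. The walks of length $i$ at two nodes, possibly of different graphs, are compared by
\[
 k_i(u,v)=\sum_{(u_0,\dots,u_i)\in\mathcal{W}_i(u)}\ \sum_{(v_0,\dots,v_i)\in\mathcal{W}_i(v)}\ \prod_{j=0}^i k_V(u_j,v_j).
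\]

\begin{definition}[Node-centric walk kernel~\cite{Kriege}]\label{def:ncw}
For graphs $G$ and $H$, let
\[
 K_\ell(G,H)=\sum_{i=0}^\ell\sum_{u\in V(G)}\sum_{v\in V(H)}\tau_i(u,v),
 \qquad \tau_i=\exp\Bigl(-\alpha\sum_{j=0}^i D_{k_j}\Bigr)\,k_i^\beta .
\]
\end{definition}

The second variant, called NCWWL in~\cite{Kriege}, passes the Gaussian of each iteration on to the next one. We write Algorithm~1 of~\cite{Kriege}, including its optional line, as a recursion.

\begin{definition}[Re-encoded walk kernel~\cite{Kriege}]\label{def:re}
For discrete labels, let $h_0=g_0=\delta$ and
\[
 h_i(u,v)=\delta(u,v)\sum_{u'\in\N(u)}\sum_{v'\in\N(v)}g_{i-1}(u',v'),
 \qquad g_i=\delta\cdot\exp\Bigl(-\alpha\sum_{j=0}^iD_{h_j}\Bigr).
\]
The function $\Kre_\ell$ is obtained from Definition~\ref{def:ncw} by replacing each $k_j$ with $h_j$.
\end{definition}

The product graph computation in~\cite{Kriege} visits only pairs of equally labeled nodes. This makes no difference for $\beta>0$. For $\beta=0$ it multiplies $\tau_i$ by the kernel $\delta$, which does not affect our results.

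The closure properties show that $k_i$, and inductively $h_i$ and $g_i$, are nonnegative kernels. Hence $K_\ell$ and $\Kre_\ell$ are kernels whenever $\beta$ is an integer. The definitions also show that these node functions, and thus $\tau_i(u,v)$ in both variants, depend only on $T[i,u]$ and $T[i,v]$.

\subsection{Fractional powers}
We express a fractional power as a superposition of exponentials.

\begin{lemma}[Folklore]\label{lem:integral}
Let $\beta$ be fractional and $\mu=\lfloor\beta\rfloor$. There is $C_\beta>0$ such that every finite sum $F(\xi)=\sum_i c_ie^{\xi t_i}$ with $t_i\geq0$ satisfies
\[
 \sum_i c_ie^{at_i}t_i^\beta=(-1)^{\mu+1}C_\beta\int_0^\infty\Bigl(F(a-s)-\sum_{j=0}^\mu F^{(j)}(a)\frac{(-s)^j}{j!}\Bigr)\frac{ds}{s^{1+\beta}} .
\]
For $0<\beta<1$ the right-hand side is $C_\beta\int_0^\infty(F(a)-F(a-s))\,s^{-1-\beta}\,ds$.
\end{lemma}
\begin{proof}
By linearity, let $F(\xi)=e^{\xi t}$. Both sides vanish for $t=0$. For $t>0$, rescaling $s$ turns the integral into $e^{at}t^\beta\int_0^\infty\bigl(e^{-s}-\sum_{j\leq\mu}(-s)^j/j!\bigr)s^{-1-\beta}ds$. This converges since $\mu<\beta<\mu+1$, and the integrand has sign $(-1)^{\mu+1}$ by Taylor's theorem.
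\end{proof}

\section{Comparing count vectors}
Lemma~\ref{lem:integral} suggests comparing $e^{ak}$ with the functions $e^{\xi k}$ for $\xi<a$. For a nonnegative kernel $\kappa$ on $\X$ and a finitely supported $c$, let
\[
 P_c(\xi)=\sum_{x,y}c(x)c(y)e^{\xi\kappa(x,y)} .
\]
Integer powers of $\kappa$ are kernels, so the Taylor coefficients of $P_c$ at zero are nonnegative. Therefore
\begin{equation}\label{eq:taylor}
 |P_c(\xi)|\leq P_c(a)\qquad\text{for }|\xi|\leq a .
\end{equation}
We say that $\kappa$ \emph{overshoots} (for the given $\alpha$) if $|P_c(\xi)|>P_c(a)$ for some $c$ and some $\xi<0$. This condition does not involve $\beta$. We analyze it for a single count and then show that it decides validity in high dimension.

\subsection{A single count}
Let $\kappa(x,y)=xy$ on $\{0,\dots,m\}$ with $m\geq1$, and let $\alpha>0$. Then $P_c(\xi)=p_c(e^\xi)$ for the polynomial $p_c(r)=\sum_{x,y=0}^m c_xc_yr^{xy}$. We put
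\[
 q=e^{a},\qquad z=\frac1q,\qquad \pi_k=\prod_{j=1}^k(1-z^j),\qquad W_k=\frac1{\pi_k}-1,
\]
where $k=\infty$ is allowed. Note that $W_m\leq1$ is equivalent to $\pi_m\geq1/2$.

\begin{lemma}\label{lem:one}
(i) There is a vector $c$ with $p_c(q)=W_m$, $p_c(1)=0$ and $p_c(0)=-W_m^2$.

(ii) If $\pi_m\geq0.47$, then $|p_c(r)-p_c(1)|\leq W_m\,(p_c(q)-p_c(1))$ for all $c$ and all $r\in[0,z]$.
\end{lemma}

The proof uses the classical $q$-analogue of the Newton basis. Its orthogonality below is a form of the orthogonality of the Rogers-Szeg\H{o} polynomials~\cite{Szego}.

\begin{proof}
Identify $c$ with $C(t)=\sum_xc_xt^x$ and expand
\[
 C=\sum_{k=0}^m b_k\Phi_k,\qquad \Phi_k(t)=\prod_{j=0}^{k-1}(1-z^jt).
\]
Consider the symmetric bilinear form $\sum_{x,y}c_xc'_yq^{xy}=\sum_yc'_yC(q^y)$. Since $\Phi_k(q^y)=0$ for $0\leq y<k$, the polynomial $\Phi_k$ is orthogonal to all polynomials of smaller degree. Its product with itself is
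\[
 (-1)^kz^{\binom k2}\Phi_k(q^k)=z^{\binom k2}\prod_{i=1}^k(q^i-1)=\frac1{w_k},\qquad\text{where } w_k=\frac{z^k}{\pi_k}.
\]
For $k\geq1$ we have $w_k=1/\pi_k-1/\pi_{k-1}$, so $\sum_{k=1}^mw_k=W_m$. Let
\[
 S=\sum_{k=1}^mb_k,\qquad L=\sum_{k=1}^m|b_k|,\qquad Q=\sum_{k=1}^m\frac{b_k^2}{w_k}.
\]
From $C(1)=b_0$ and $C(0)=b_0+S$ we get $\sum_{x\geq1}c_x=-S$. Hence
\begin{equation}\label{eq:values}
 p_c(1)=b_0^2,\qquad p_c(q)=b_0^2+Q,\qquad p_c(r)=b_0^2-S^2+\sum_{x,y\geq1}c_xc_yr^{xy}.
\end{equation}
The choice $b_0=0$ and $b_k=w_k$ for $k\geq1$ gives $S=Q=W_m$, which proves (i).

For (ii), the Cauchy-Schwarz inequality gives $L^2\leq W_mQ$. By continuity it suffices to show $|p_c(r)-b_0^2|\leq L^2$ for $0<r\leq z$. For $m=1$ this holds because $p_c(r)-b_0^2=(r-1)b_1^2$. Let $m\geq2$. Then $z<3/7$, as otherwise $\pi_m\leq\pi_2\leq160/343<0.47$. Define
\[
 U=-\sum_{x\geq1}c_xr^{x-1}=\frac{C(0)-C(r)}r=\sum_{k=1}^m b_k\nu_k,\qquad \nu_k=\frac{1-\Phi_k(r)}r .
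\]
Since $r^{xy}=r^{x+y-1}$ when $x=1$ or $y=1$, we can rewrite \eqref{eq:values} as
\[
 p_c(r)-b_0^2=rU^2-S^2+\varepsilon,\qquad \varepsilon=\sum_{x,y\geq2}c_xc_y\bigl(r^{xy}-r^{x+y-1}\bigr).
\]
We first bound $\varepsilon$. By the $q$-binomial theorem~\cite{Andrews}, for $x\leq k$ the coefficient of $t^x$ in $\Phi_k$ has absolute value $z^{\binom x2}\pi_k/(\pi_x\pi_{k-x})\leq z^{\binom x2}/\pi_m$. Using $\binom x2+x-2\geq1+3(x-2)$ for integers $x\geq2$, we obtain
\[
 \sum_{x\geq2}|c_x|r^{x-2}\leq\frac{z}{(1-z^3)\pi_m}\,L\leq\frac{147}{316\cdot0.47}\,L\leq L .
\]
As $|r^{xy}-r^{x+y-1}|\leq r^3r^{x-2}r^{y-2}$, it follows that $|\varepsilon|\leq r^3L^2$.

We now bound $rU^2-S^2$. For $k\geq1$ we have $0\leq1-r/(1-z)\leq\Phi_k(r)\leq1-r$, and so $1\leq\nu_k\leq1/(1-z)\leq7/4$. This gives $|U-S|\leq\frac34L$, and therefore
\[
 rU^2-S^2\leq\tfrac12U^2-S^2\leq(U-S)^2\leq\tfrac9{16}L^2 .
\]
It also gives $0\leq1+r-r\nu_k\leq1$, and hence $|(1+r)S-rU|\leq L$. So $|S|\leq(r|U|+L)/(1+r)$, and by convexity $S^2\leq(rU^2+L^2)/(1+r)\leq rU^2+L^2/(1+r)$. Altogether,
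\[
 -\Bigl(\frac1{1+r}+r^3\Bigr)L^2\leq p_c(r)-b_0^2\leq\Bigl(\frac9{16}+r^3\Bigr)L^2 .
\]
Both expressions in parentheses are at most one for $r\leq1/2$.
\end{proof}

\subsection{Many counts}
Upper bounds for one coordinate multiply under Kronecker products. This yields a sufficient condition.

\begin{proposition}\label{prop:sufficient}
Let $0<\beta<1$ and $m<\infty$. If $\pi_m\geq0.47$ and $W_m^d\leq1+\beta d^\beta/2$, then $f_{\alpha,\beta}$ is a kernel on $\{0,\dots,m\}^d$.
\end{proposition}
\begin{proof}
Let $\bm E_\xi=[e^{\xi xy}-1]_{x,y=0}^m$. Its quadratic form is
\[
 p_c(e^\xi)-p_c(1)=\sum_{k\geq1}\frac{\xi^k}{k!}\Bigl(\sum_xc_xx^k\Bigr)^2 .
\]
Put $\lambda(\xi)=|\xi|/a$ for $|\xi|\leq a$ and $\lambda(\xi)=W_m$ for $\xi<-a$. The series and Lemma~\ref{lem:one}(ii) show that $\bm E_a\succeq0$ and $\lambda(\xi)\bm E_a\pm\bm E_\xi\succeq0$ for all $\xi\leq a$. From the identity
\[
 2(\bm A\otimes\bm A'\pm\bm B\otimes\bm B')=(\bm A+\bm B)\otimes(\bm A'\pm\bm B')+(\bm A-\bm B)\otimes(\bm A'\mp\bm B')
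\]
we obtain $\lambda(\xi)^k\bm E_a^{\otimes k}\pm\bm E_\xi^{\otimes k}\succeq0$ by induction on $k$.

Expand $e^{\xi\ip xy}=\sum_{I\subseteq\{1,\dots,d\}}\prod_{j\in I}(e^{\xi x_jy_j}-1)$ and apply Lemma~\ref{lem:integral}. This writes $e^{a\ip xy}\ip xy^\beta$ as a sum over nonempty sets $I$. For $|I|=k$, the summand is $C_\beta$ times the entry at $(x_I,y_I)$ of the matrix
\[
 \int_0^\infty\bigl(\bm E_a^{\otimes k}-\bm E_{a-s}^{\otimes k}\bigr)\frac{ds}{s^{1+\beta}}\ \succeq\ J_k\,\bm E_a^{\otimes k},
 \qquad J_k=\int_0^\infty\bigl(1-\lambda(a-s)^k\bigr)\frac{ds}{s^{1+\beta}} .
\]
By \eqref{eq:scaling} it remains to show $J_k\geq0$ for $1\leq k\leq d$. The factor $1-\lambda(a-s)^k$ is nonnegative on $[0,2a]$. On $[0,a/k]$ it is at least $1-e^{-ks/a}\geq ks/(2a)$. Thus
\[
 J_k\geq\frac{k^\beta}{2(1-\beta)a^\beta}-\frac{W_m^k-1}{\beta(2a)^\beta},
\]
which is nonnegative if $W_m^k-1-\beta k^\beta/2\leq0$. The last expression is convex in $k$, vanishes at $k=0$, and is nonpositive at $k=d$ by assumption.
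\end{proof}

Conversely, an overshoot can be amplified by the standard tensor power trick. For use on graphs we allow an additive constant in the inner product and impose a cancellation property on the coefficients. Call a finitely supported $\gamma\colon\X^d\to\bbR$ with $d\geq2$ \emph{balanced} if $\gamma(x)=\prod_j\gamma_j(x_j)$, where $\gamma_1$ and $\gamma_2$ each sum to zero.

\begin{proposition}\label{prop:amplify}
Let $\kappa$ be a nonnegative kernel on $\X$ that overshoots. Assume that there are $x^0,x^1\in\X$ with
\begin{equation}\label{eq:pair}
 \kappa(x^0,x^1)\leq\kappa(x^0,x^0)\quad\text{and}\quad\kappa(x^0,x^1)<\kappa(x^1,x^1).
\end{equation}
Then for every fractional $\beta$ and every $B\geq0$ there are $d$ and a balanced $\gamma$ such that
\[
 \sum_{x,y\in\X^d}\gamma(x)\gamma(y)\,\Psi[k](x,y)<0\qquad\text{for}\quad k(x,y)=B+\sum_{j=1}^d\kappa(x_j,y_j).
\]
\end{proposition}
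\begin{proof}
Let $P=P_c$ satisfy $|P(\xi_0)|>P(a)$ with $\xi_0<0$, and let $\mu=\lfloor\beta\rfloor$. We use two further coefficient vectors supported on $(x^0,x^1)$,
\[
 c'=\bigl(e^{-\alpha\kappa(x^0,x^0)},\,-e^{-\alpha\kappa(x^1,x^1)}\bigr),\qquad c''=(1,-1).
\]
By \eqref{eq:pair}, $P_{c''}(\xi)<0$ for all $\xi<0$. Moreover, $P_{c'}$ is not identically zero, since $e^{\xi\kappa(x^1,x^1)}$ has a positive coefficient in it. For $n\geq1$, let $d=2+\mu+2n$ and
\[
 \tilde c=c'\otimes c'\otimes(c'')^{\otimes\mu}\otimes c^{\otimes2n},\qquad\gamma(x)=\tilde c(x)\,e^{\alpha k(x,x)} .
\]
Then $\gamma$ is balanced. By \eqref{eq:scaling}, the sum in the claim equals $\sum_{x,y}\tilde c(x)\tilde c(y)e^{ak(x,y)}k(x,y)^\beta$. We evaluate it by Lemma~\ref{lem:integral} with
\[
 F(\xi)=\sum_{x,y}\tilde c(x)\tilde c(y)e^{\xi k(x,y)}=Y(\xi)P(\xi)^{2n},\qquad Y(\xi)=e^{B\xi}P_{c'}(\xi)^2P_{c''}(\xi)^\mu .
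\]
The analytic function $Y$ does not depend on $n$, has only isolated zeros, and satisfies $(-1)^\mu Y\geq0$ on $(-\infty,0)$.

Choose $P(a)<M_1<M_2<|P(\xi_0)|$. By \eqref{eq:taylor} and continuity there is $s_0>a$ with $|P|\leq M_1$ on $[a-s_0,a]$. In particular, $\xi_0<a-s_0$. On this interval all derivatives of $F$ of order at most $\mu+1$ are $O(n^{\mu+1}M_1^{2n})$ as $n\to\infty$. By Taylor's theorem and $\mu<\beta<\mu+1$, the same bound holds for the part $s\leq s_0$ of the integral in Lemma~\ref{lem:integral}, and for the contribution of the Taylor polynomial to the part $s\geq s_0$. What remains is
\[
 -C_\beta\int_{s_0}^\infty|Y(a-s)|\,P(a-s)^{2n}\frac{ds}{s^{1+\beta}} .
\]
Since $|P|>M_2$ near $\xi_0$, this is at most $-\varepsilon M_2^{2n}$ for some $\varepsilon>0$ independent of $n$. The total is negative for large $n$.
\end{proof}

\subsection{The threshold}
The two propositions match. For $m=\infty$ we read $\{0,\dots,m\}$ as $\bbN_0$.

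\begin{theorem}\label{thm:vectors}
Let $\beta$ be fractional and $1\leq m\leq\infty$. Then $f_{\alpha,\beta}$ is a kernel on $\{0,\dots,m\}^d$ for every $d$ if and only if
\[
 \prod_{j=1}^m\bigl(1-e^{-2\alpha j}\bigr)\geq\frac12 .
\]
If the inequality fails, then $\kappa(x,y)=xy$ overshoots on $\{0,\dots,m\}$.
\end{theorem}
\begin{proof}
Since $\pi_m$ decreases to $\pi_\infty$, it suffices to treat finite $m$. If $\pi_m\geq1/2$, then $W_m\leq1$, and Proposition~\ref{prop:sufficient} applies to every $d$ with the exponent $\beta-\lfloor\beta\rfloor$. We then multiply by the kernel $\ip xy^{\lfloor\beta\rfloor}$.

Suppose that the inequality fails. For $\alpha>0$ we have $W_m>1$, so the vector from Lemma~\ref{lem:one}(i) satisfies $|p_c(r)|>p_c(q)$ for small $r>0$. For $\alpha=0$ we take $c=(1,-1)$ on $\{0,1\}$, for which $P_c(\xi)=e^\xi-1$. In both cases $\kappa$ overshoots. Condition \eqref{eq:pair} holds with $x^0=0$ and $x^1=1$, so Proposition~\ref{prop:amplify} applies with $B=0$.
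\end{proof}

The threshold thus increases from $\frac12\ln2=0.3465\ldots$ for binary vectors to $\alpha^*$ for arbitrary counts.

Next we fix the dimension. The values of $\alpha$ for which $f_{\alpha,\beta}$ is a kernel on $\bbN_0^d$ form a closed half-line $[\alpha_d,\infty)$, because increasing $\alpha$ multiplies $f_{\alpha,\beta}$ by a Gaussian. The exponent reappears in the rate at which $\alpha_d$ approaches $\alpha^*$.

\begin{theorem}\label{thm:dimension}
Let $0<\beta<1$. Then $\alpha_d<\alpha^*$ for every $d$, and as $d\to\infty$,
\[
 \alpha_d=\alpha^*-\Bigl(\frac\beta\Lambda+o(1)\Bigr)\frac{\ln d}d,\qquad\text{where}\quad\Lambda=\sum_{j=1}^\infty\frac{4j}{e^{2\alpha^*j}-1}\approx4.83 .
\]
\end{theorem}
\begin{proof}
As a function of $\alpha$, the quantity $W_\infty$ has value $1$ and derivative $-\Lambda$ at $\alpha^*$. Near $\alpha^*$ we have $\pi_m\geq\pi_\infty\geq0.47$ and $W_m\leq W_\infty<2$ for all $m$. So for fixed $d$, Proposition~\ref{prop:sufficient} applies to all $m$ when $\alpha$ is slightly below $\alpha^*$. This proves the first claim.

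Now fix $\theta>0$ and let $\alpha=\alpha^*-(\theta/\Lambda)(\ln d)/d$, so that $W_\infty^d=d^{\theta+o(1)}$. If $\theta<\beta$, then Proposition~\ref{prop:sufficient} gives $\alpha_d\leq\alpha$ for large $d$.

Let $\theta>\beta$. Take $m=\lceil2\ln d\rceil$ and let $n\in\{d-1,d\}$ be even. As $W_\infty-W_m=O(z^m)=O(1/d)$, we have $W_m^n=d^{\theta+o(1)}$. Let $c$ be the vector from Lemma~\ref{lem:one}(i) and $p=p_c/W_m$, so $p(q)=1$ and $p(0)=-W_m$. By \eqref{eq:taylor} and Lemma~\ref{lem:one}(ii), $|p|\leq2$ on $[0,q]$. Markov's inequality~\cite{BE} states that a polynomial of degree $N$ satisfies $\max|p'|\leq(2N^2/q)\max|p|$ on $[0,q]$. Here $N\leq m^2$, so for all $s\geq0$,
\[
 |p(qe^{-s})-1|\leq4m^4s,\qquad|p(qe^{-s})+W_m|\leq4m^4e^{-s}.
\]
By Lemma~\ref{lem:integral}, the quadratic form of $e^{a\ip xy}\ip xy^\beta$ at $c^{\otimes n}$ is a positive multiple of $\int_0^\infty(1-p(qe^{-s})^n)s^{-1-\beta}ds$. For even $n$ and real $t$ we have $1-t^n\leq\min\{1,n(1-t)\}$. Hence this integral is at most
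\[
 \int_0^\infty\min\{1,4nm^4s\}\frac{ds}{s^{1+\beta}}-\Bigl(W_m-\frac{4m^4}{d^2}\Bigr)^n\int_{2\ln d}^\infty\frac{ds}{s^{1+\beta}}
 =d^{\beta+o(1)}-d^{\theta+o(1)} .
\]
It is negative for large $d$, and therefore $\alpha_d\geq\alpha_n>\alpha$.
\end{proof}

\section{Comparing graphs}
A sum of node kernels over all pairs of nodes is a graph kernel, so positive results carry over directly. Negative results need more care, because the contributions of other nodes and other walk lengths could outweigh a negative term. We first show how to cancel these contributions exactly.

\subsection{Isolating the root}
Let $\ell\geq1$. We call a family $(T_x)_{x\in\X^d}$ of labeled trees with roots $\rho_x$ \emph{split} if it has the following form. The tree $T_x$ is obtained by identifying the roots of two trees of height at most $\ell$, the first determined by $x_1$ and the second by $(x_2,\dots,x_d)$. In each of the two parts, the labeled subtree formed by the nodes of depth less than $\ell$ does not depend on $x$.

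\begin{lemma}\label{lem:isolate}
For a split family and a balanced $\gamma$,
\[
 \sum_{x,y}\gamma(x)\gamma(y)K_\ell(T_x,T_y)=\sum_{x,y}\gamma(x)\gamma(y)\,\Psi[k_\ell](\rho_x,\rho_y).
\]
The same holds with $\Kre_\ell$ and $h_\ell$ in place of $K_\ell$ and $k_\ell$.
\end{lemma}
\begin{proof}
A walk of length at most $\ell$ that starts at a non-root node of one part cannot reach depth $\ell$ in the other part. So for any $i\leq\ell$ and any fixed node $v$,
\[
 \sum_{u\in V(T_x)}\tau_i(u,v)=\tau_i(\rho_x,v)+\varphi(x_1)+\varphi'(x_2,\dots,x_d)
\]
for some functions $\varphi$ and $\varphi'$. Summing against $\gamma$ removes $\varphi$ because $\gamma_2$ sums to zero, and $\varphi'$ because $\gamma_1$ does. For $i<\ell$ it also removes $\tau_i(\rho_x,v)$, since $T[i,\rho_x]$ does not depend on $x$. Doing the same in the second argument leaves only the terms $\tau_\ell(\rho_x,\rho_y)$. In these, the distances of all levels $j<\ell$ vanish, which gives the claim.
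\end{proof}

\subsection{Discrete labels}
On unlabeled graphs, $k_i(u,v)^\beta=|\mathcal{W}_i(u)|^\beta\,|\mathcal{W}_i(v)|^\beta$ has rank one, so $K_\ell$ is a kernel for all parameters. With labels, the threshold \eqref{eq:star} appears.

\begin{theorem}\label{thm:labels}
Let $\ell\geq1$. Then $K_\ell$ is a kernel on the graphs with discrete labels from $\bbN_0$ if and only if $\beta$ is an integer or $\alpha\geq\alpha^*$. In all other cases it fails already on trees.
\end{theorem}
\begin{proof}
Let $\beta$ be fractional. On any finite set of graphs, $k_i$ is a dot product of vectors in some $\bbN_0^d$, with one coordinate counting the walks of each label sequence. For $\alpha\geq\alpha^*$, Theorem~\ref{thm:vectors} shows that $\Psi[k_i]$ is a kernel. So is $\tau_i=\exp(-\alpha\sum_{j<i}D_{k_j})\,\Psi[k_i]$, and hence $K_\ell$.

Let $\alpha<\alpha^*$. Take a path with $2\ell-1$ nodes, all labeled $0$, and root it at its middle node. Let $A$ be the number of walks of length $\ell$ in this path that start at the root. For $x\in\bbN_0^d$, construct $T_x$ by attaching $x_1$ leaves with label $1$ to one end and, for each $j\geq2$, attaching $x_j$ leaves with label $j$ to the other end. For $\ell=1$ both ends are the root. This family is split.

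A walk of length $\ell$ from the root either stays on the path or runs straight to an attached leaf. Hence
\[
 k_\ell(\rho_x,\rho_y)=A^2+\ip xy ,
\]
where $A$ does not depend on $d$. By Theorem~\ref{thm:vectors}, the kernel $\kappa(x,y)=xy$ overshoots on $\bbN_0$. Proposition~\ref{prop:amplify} with $B=A^2$ and Lemma~\ref{lem:isolate} give a negative value of the quadratic form of $K_\ell$.
\end{proof}

The counterexamples need more and more labels as $\alpha$ approaches $\alpha^*$, and this is unavoidable. For a finite alphabet $\Sigma$ the count vectors have dimension at most $|\Sigma|^{\ell+1}$. Theorem~\ref{thm:dimension}, applied to the fractional part of $\beta$, then shows that $K_\ell$ is valid slightly below $\alpha^*$.

\subsection{Continuous attributes}
An inner product of count vectors is either zero or at least one. The usual kernels on real attributes take arbitrarily small positive values instead, and this makes them overshoot for every $\alpha$.

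\begin{lemma}\label{lem:stationary}
Let $\X=\bbN_0$ or $\X=\bbR^p$, and let $\kappa(x,y)=\omega(x-y)$ be a kernel on $\X$. Assume that $\omega>0$, $\omega(0)=1$, and $\omega(t)\to0$ as $\norm t\to\infty$. Then $\kappa$ satisfies \eqref{eq:pair} and overshoots for every $\alpha\geq0$.
\end{lemma}
\begin{proof}
Any two sufficiently distant points satisfy \eqref{eq:pair}. Choose an integer $N>4e^a$ and a set $Z$ of $N$ points so far apart that $\sum_{x,y\in Z}\kappa(x,y)\leq2N$. Since $\omega>0$, there is $s>0$ with $e^{-s\kappa}\leq1/4$ on $Z\times Z$. Then choose a translate $Z'$ of $Z$ so far away that $e^{-s\kappa}\geq3/4$ on $Z\times Z'$. Let $c$ be $1$ on $Z$ and $-1$ on $Z'$. We obtain
\[
 P_c(-s)\leq2N^2\bigl(\tfrac14-\tfrac34\bigr)=-N^2 .
\]
On the other hand, $c$ sums to zero, $0<\kappa\leq1$, and $0\leq e^{at}-1\leq te^a$ for $t\in[0,1]$. Therefore
\[
 P_c(a)=\sum_{x,y}c(x)c(y)\bigl(e^{a\kappa(x,y)}-1\bigr)\leq2e^a\sum_{x,y\in Z}\kappa(x,y)\leq4e^aN<N^2 .\qedhere
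\]
\end{proof}

The assumptions hold for the Gaussian, Laplacian, Mat\'ern and rational quadratic kernels of any bandwidth.

\begin{theorem}\label{thm:attributes}
Let $\ell\geq1$ and $\alpha\geq0$. Let nodes have attributes in $\bbR^p$, and let $k_V(u,v)=\omega(\sigma(u)-\sigma(v))$ with $\omega$ as in Lemma~\ref{lem:stationary}. Then $K_\ell$ is a kernel if and only if $\beta$ is an integer.
\end{theorem}
\begin{proof}
Let $\beta$ be fractional. We use the rooted path and the number $A$ from the proof of Theorem~\ref{thm:labels}, and give all path nodes the attribute $0$. Lemma~\ref{lem:stationary} and Proposition~\ref{prop:amplify} provide $d$ and a balanced $\gamma$ at which the quadratic form of $\Psi[k]$ is negative, where $k(x,y)=A^2+\sum_j\omega(x_j-y_j)$.

Construct $T_x$ by attaching one leaf with attribute $x_j+jM\bm1$ for each $j\in\{1,\dots,d\}$, where $\bm1$ is the all-ones vector. The first leaf goes to one end of the path and all others to the other end. The family is split, and $k_\ell(\rho_x,\rho_y)\to k(x,y)$ as $M\to\infty$. Since $\gamma$ has finite support, Lemma~\ref{lem:isolate} gives a negative value for large $M$.
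\end{proof}

\subsection{Weisfeiler-Leman expressiveness}
For $\ell=1$ we have $\Kre_1=K_1$, and Theorem~\ref{thm:labels} applies. From the second iteration on, the re-encoded kernel sums Gaussian values over the neighbors. These act like continuous attributes, even if the input has no labels.

\begin{theorem}\label{thm:reencoded}
Let $\ell\geq2$ and $\alpha>0$. Then $\Kre_\ell$ is a kernel if and only if $\beta$ is an integer. For fractional $\beta$ it fails already on unlabeled trees.
\end{theorem}
\begin{proof}
Let $\beta$ be fractional. Define positive numbers by $\eta_1=1$ and $\eta_{i+1}=2-2e^{-\alpha\eta_i}$, and let $\omega(t)=\exp(-\alpha\eta_{\ell-1}t^2)$. Lemma~\ref{lem:stationary} and Proposition~\ref{prop:amplify} provide a balanced $\gamma$, supported on some $\{0,\dots,m\}^d$, at which the quadratic form of $\Psi[k]$ is negative for $k(x,y)=\sum_j\omega(x_j-y_j)$.

Let $M>m$ be an integer. The root of $T_x$ has children $v_1^x,\dots,v_d^x$. To $v_j^x$ we attach $jM+x_j$ \emph{long legs}, which are paths with $\ell-1$ edges, and $m-x_j$ \emph{short legs}, which are paths with $\ell-2$ edges. For $\ell=2$ the short legs are empty. The nodes of depth $\ell$ are the ends of the long legs, and deleting them leaves a tree independent of $x$. So the family is split, with the branch at $v_1^x$ as its first part. By Lemma~\ref{lem:isolate} and continuity, it suffices to show
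\begin{equation}\label{eq:limit}
 h_\ell(\rho_x,\rho_y)=\sum_{j,j'=1}^d g_{\ell-1}(v_j^x,v_{j'}^y)\ \longrightarrow\ k(x,y)\qquad\text{as }M\to\infty .
\end{equation}

In unlabeled graphs $D_{h_1}(u,v)=(\deg u-\deg v)^2$. For $j\neq j'$ the degrees of $v_j^x$ and $v_{j'}^y$ differ by at least $M-m$. The corresponding term in \eqref{eq:limit} is thus at most $e^{-\alpha(M-m)^2}$ and tends to zero.

Now let $j=j'$ and consider only the root and the $j$th branch of the trees $T_x$. Let $\psi_i$ be a feature map of $g_i$. Its values are unit vectors determined by the unfolding trees of depth $i$, and $\psi_0$ is constant. A feature map of $h_i$ is $\chi_i(u)=\sum_{u'\in\N(u)}\psi_{i-1}(u')$.

A walk of length $i$ from a node $u$ of depth $t<\ell$ cannot reach depth $\ell$ if $i<\ell-t$. If $i=\ell-t$, it can do so only by moving straight down. So for $i<\ell-t$, the tree $T[i,u]$ depends only on $i$ and $t$. For $t\geq2$, the tree $T[\ell-t,u]$ depends only on $t$ and on whether the leg of $u$ is long or short.

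Turn one short leg into a long one. For $1\leq i\leq\ell-1$, let $\Delta_i$ be the resulting change of $\chi_i$ at the ancestor of the new leaf that has depth $\ell-i$. We claim that $\Delta_i$ depends neither on $x$ nor on the chosen leg, and that $\norm{\Delta_i}^2=\eta_i$. This holds for $\Delta_1=\psi_0$. For the step from $i\leq\ell-2$ to $i+1$, let $u'$ and $u$ denote the ancestor of depth $\ell-i$ before and after the change. Their unfolding trees of depth less than $i$ agree, so $g_i(u,u')=\exp(-\alpha\norm{\Delta_i}^2)$. The other neighbors of their parent keep their value of $\psi_i$. Hence $\Delta_{i+1}=\psi_i(u)-\psi_i(u')$. This vector does not depend on $x$ or on the leg, and its squared norm is $2-2e^{-\alpha\eta_i}=\eta_{i+1}$.

It follows that $\chi_{\ell-1}(v_j^x)-\chi_{\ell-1}(v_j^y)=(x_j-y_j)\Delta_{\ell-1}$, while the distances of all lower levels vanish. Therefore $g_{\ell-1}(v_j^x,v_j^y)=\omega(x_j-y_j)$ for every $M$, which proves \eqref{eq:limit}.
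\end{proof}

\section{Choosing the parameters}
The experiments in~\cite{Kriege} use discrete labels and select $\alpha\in\{0.01,0.1,1,1000\}$ and $\beta\in\{0,0.5,1\}$. By Theorem~\ref{thm:labels}, ten of these twelve combinations make $K_\ell$ a kernel. The two with $\beta=0.5$ and $\alpha\leq0.1$ do not, for any $\ell\geq1$. These are worst-case statements, and we make no claim about the particular Gram matrices of those experiments.

\paragraph{Small $\alpha$.}
The failure is not confined to large or artificial graphs. Consider the molecular graphs of methane, ethane, methanol and ethanol without hydrogen atoms, that is, the paths C, C--C, C--O and C--C--O. For $\ell=1$ they form a split family: a carbon root with an optional carbon leaf and an optional oxygen leaf. By Lemma~\ref{lem:isolate}, the coefficients $(1,-1,-1,1)$ give the value
\[
 2+2^\beta-4e^{-\alpha}.
\]
For $\beta=0.5$ this is negative whenever $\alpha\leq0.15$.

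\paragraph{Large $\alpha$.}
Although no single $\alpha$ makes the re-encoded kernel valid for fractional $\beta$, a value logarithmic in the size of the data suffices. In particular, $\alpha=1000$ is safe on any dataset of realistic size.

\begin{proposition}
On a set of graphs with $N$ nodes in total, $\Kre_\ell$ is a kernel for all $\ell$ and $\beta$ if $\alpha\geq2\ln(2N)$.
\end{proposition}
\begin{proof}
We show by induction that $g_i(u,v)\leq1/(2N)$ whenever $T[i,u]\neq T[i,v]$. This is clear if $\sigma(u)\neq\sigma(v)$, which covers $i=0$. Otherwise the multiplicities of the trees of depth $i-1$ among the neighbors of $u$ and of $v$ differ by a nonzero integer vector. By induction and Gershgorin's theorem, the Gram matrix of $g_{i-1}$ on the distinct trees has all eigenvalues at least $1/2$. So $D_{h_i}(u,v)\geq1/2$ and $g_i(u,v)\leq e^{-\alpha/2}\leq1/(2N)$.

Let $\beta>0$ and consider the matrix of $\tau_i=g_ih_i^\beta$ on the distinct trees of depth $i$. Rows with $h_i(u,u)=0$ vanish. Divide the remaining entries by $(h_i(u,u)h_i(v,v))^{\beta/2}$. By the Cauchy-Schwarz inequality, the result has unit diagonal and off-diagonal entries in $[0,1/(2N)]$, so it is positive semidefinite.
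\end{proof}

\paragraph{An interpolation that is always valid.}
For $0\leq\beta\leq1$ the problem can be avoided at constant extra cost per pair of nodes. Write $k(u,v)=n_un_v\,t_{uv}$, where $n_u=\sqrt{k(u,u)}$ and $t_{uv}$ is the cosine kernel, set to zero if $n_un_v=0$. Replacing $t^\beta$ by its tangent at $t=1$ turns $k^\beta$ into
\[
 (n_un_v)^\beta\,(1-\beta+\beta\,t_{uv}).
\]
This is a product of kernels, so the modified graph kernel is valid for every $\alpha$, also with attributes or re-encoding. The expression agrees with $k^\beta$ for $\beta\in\{0,1\}$ and for nodes with proportional feature vectors. It therefore retains the random walk and Weisfeiler-Leman subtree kernels as the two extreme cases.

\section{Conclusion and future work}
We have determined the parameters for which node-centric walk kernels are positive semidefinite. With discrete labels, fractional exponents become valid at the point where Euler's function equals one half. With radial attribute kernels or re-encoding they are invalid however large $\alpha$ is. Theorems~\ref{thm:vectors} and~\ref{thm:dimension} use nothing about walks and apply equally to counts of subtrees, graphlets or words.

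Our graph counterexamples use unbounded degrees, and those of Theorem~\ref{thm:labels} an unbounded number of labels. We have not determined the thresholds for a fixed alphabet or a fixed degree bound, the setting of molecular graphs. It also remains open how large the negative eigenvalues can be relative to the positive ones, and whether the valid interpolation above affects classification accuracy.

\end{document}
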